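# Thresholding fair regression without the sensitive attribute: guarantees of optimal order for non-decomposable measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sensitive attribute is available at prediction time, the best classifier under demographic parity for a linear-fractional measure is a threshold of the fair regression function (Gaucher, Schreuder and Chzhen). Without the attribute this can fail. We extend the theorem to arbitrary features, with an error term of optimal order. Let $\varepsilon$ be the smallest worst-group error with which the attribute can be guessed, and let $\delta$ be the excess squared risk of a fair score. Every threshold of the score has cost-sensitive regret at most $\frac32\varepsilon+\sqrt\delta$, even against fair classifiers that see the attribute. This holds for every distribution and every number of groups. It yields guarantees for linear-fractional and other monotone measures, and the case $\varepsilon=\delta=0$ contains the original theorem. For two groups and unaware competitors we find the sharp constant at every threshold. No fair score can improve on the linear dependence on $\varepsilon$.

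## 1 Introduction

A score is often fitted once and then used for several decisions, each with its own costs. Without constraints this loses nothing, since thresholds of the regression function are optimal for accuracy, for the F-score and for other linear-fractional measures (Koyejo et al., 2014). Approximate regression also gives approximately optimal decisions (Kotłowski and Dembczyński, 2016; Della Vecchia, 2026). We ask how much of this survives under demographic parity.

In the *awareness* setting, predictions may use the sensitive attribute. The fair regression function is then given by a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020). Gaucher, Schreuder and Chzhen (2023), hereafter GSC, proved under a continuity assumption that its thresholds are optimal fair classifiers for linear-fractional measures. Xian et al. (2023) gave a barycenter description of multi-class fair classification. Strack and Yang (2024) showed that, among signals independent of the attribute, the within-group quantile gives the most dispersed posterior mean. Their result implies optimality of thresholding under awareness for all monotone measures.

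In the *unawareness* setting the attribute is not an input, and GSC left the link with regression open. For two groups, Divol and Gaucher (2024) proved that thresholding is optimal for all costs exactly when the optimal fair classifiers are nested, and that nestedness can fail. Generali Lince et al. (2026) treat relaxed versions of the two-group regression problem. Hou and Zhang (2024) study the statistical cost of unawareness in classification. To our knowledge, earlier work gives no bound on the loss from thresholding when nestedness fails, and none for more than two groups.

**Contributions.**

1. We bound the regret of every threshold of a fair score by $\frac32\varepsilon+\sqrt\delta$ (Theorem 1). No continuity or nestedness is assumed. The constants depend neither on the number of groups nor on their sizes.
2. We deduce an extension of the theorem of GSC that covers unawareness, inexact regression and general monotone measures (Theorem 2). Their threshold equation is unchanged.
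3. For two groups we determine the sharp constant in terms of the overlap between the groups (Theorem 3). We also show that a loss of order $\varepsilon$ is unavoidable for every fair score (Proposition 4).

## 2 Problem setup

Let $(W,S,Y)\in\mathcal W\times[K]\times\{0,1\}$, where $W$ is the input available at prediction time, $S$ is the sensitive attribute and $Y$ is the label. Awareness corresponds to $W=(X,S)$ and unawareness to $W=X$. We assume only that $p_s=\mathbb P(S=s)>0$ for all $s$.

To allow for atoms, we use i.i.d. uniform *seeds* independent of $(W,S,Y)$. A seed is *fresh* if it has not been used before.

- A random variable is *observable* if it is a measurable function of $W$ and finitely many seeds.
- A random variable is *fair* if it is independent of $S$.
- A *score* is an observable variable with values in $[0,1]$.
- A *classifier* is a $\{0,1\}$-valued function of $(W,S)$ and finitely many seeds. It need not be observable.

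The fair regression problem and its excess risk are
$$
R(f)=\mathbb E(Y-f)^2,\qquad R^*=\inf\{R(f): f\text{ is a fair score}\},\qquad \delta(f)=R(f)-R^*.
$$
We write $f^*$ for any fair score with $\delta(f^*)=0$. Clipping to $[0,1]$ shows that $R(h)\ge R^*$ for every real-valued fair observable $h$.

The distance from awareness is measured by
$$
\varepsilon=\inf_{\hat S\text{ observable}}\ \max_{s\in[K]}\ \mathbb P(\hat S\ne s\mid S=s),
$$
where $\hat S$ takes values in $[K]$. Under awareness, $\varepsilon=0$.

**Remark.** If the law of $W$ is atomless, seeds do not lower $R^*$. Indeed, round a fair score to a fine grid. By the theorem of Dvoretzky et al. (1951), some function of $W$ gives each grid value the same mass as the rounded score under each of the finitely many atomless measures $\mathbb P(W\in\cdot\,,S=s,Y=y)$. Deterministic minimizers, such as that of GSC, therefore have $\delta=0$.

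**Notation.** We write $\mathbb P_s,\mathbb E_s$ for conditioning on $S=s$, and $\pi=\mathbb P(Y=1)$. If a score $f$ has distribution function $F$ and quantile function $Q$, its *rank* is $V=F(f-)+\xi\,(F(f)-F(f-))$, with $\xi$ a fresh seed. The rank is uniform on $(0,1)$, and $f=Q(V)$ almost surely (Rüschendorf, 2009). The classifier $b_r=\mathbf 1\{V>1-r\}$ thresholds $f$ at acceptance rate $r$, breaking ties at random. If $f$ is fair, so are $V$ and $b_r$.

## 3 The cost-sensitive misclassification risk

For $\theta\in[0,1]$, the risk of a classifier $g$ is $\theta\,\mathbb P(g=1,Y=0)+(1-\theta)\,\mathbb P(g=0,Y=1)$. The risk of $a$ minus the risk of $g$ is the *regret*
$$
\mathcal E_\theta(a,g)=\mathbb E[(Y-\theta)(g-a)].
$$
At $\theta=1/2$ it is half the difference of the misclassification probabilities.

**Theorem 1 (Regret of a thresholded fair score).** *Let $f$ be a fair score and let $g$ be a fair classifier, with $r=\mathbb P(g=1)$. For every $\theta\in[0,1]$,*
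$$
\mathcal E_\theta\big(\mathbf 1\{f\ge\theta\},g\big)\le\tfrac32\,\varepsilon+\sqrt{\delta(f)}.\tag{1}
$$
*Moreover,*
$$
\mathbb E[Y(g-b_r)]\le\tfrac32\,\varepsilon+\sqrt{\delta(f)}.\tag{2}
$$

**Discussion.** The competitor $g$ may use $S$, whereas $\delta(f)$ compares $f$ only with scores computed from $W$. Thus (1) bounds the cost of unawareness and the cost of thresholding together. The thresholded score is exactly fair. This is generally false for an aware rule in which $S$ is replaced by a guess.

The squared risk is proportional to the average of the cost-sensitive risks over $\theta$. Passing from an average to a single threshold normally costs a square root, as the term $\sqrt\delta$ shows. The main point of the theorem is that no square root is paid on $\varepsilon$, and that $K$ does not appear.

The proof uses two lemmas. The first says that little can be gained by exchanging individuals across a threshold of a nearly optimal score. Each exchange is carried out with a probability inversely proportional to the distance between the two score values. Symmetry of this probability preserves fairness, much as detailed balance preserves the target law in the Metropolis algorithm.

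**Lemma 1 (Exchange inequality).** *Let $f$ be a fair score with rank $V$, let $t\in[0,1]$, and put $d=|f-t|$. Let $a,b\in\{0,1\}$ and $\sigma\in[0,1]$ be functions of $V$ such that, almost surely, $f=t+(2b-1)d$ and $d=0$ on $\{\sigma=0\}$. Put $L=(b,\sigma)$. Let $L'=(b',\sigma')\in\{0,1\}\times[0,1]$ be observable, and assume that*
$$
\mathbb E_s\,\phi(L,L')\text{ does not depend on }s\text{, for every bounded antisymmetric }\phi.\tag{3}
$$
*Set $y=t+(2b-1)\sigma$ and $y'=t+(2b'-1)\sigma'$. Then, with $0/0=0$,*
$$
\mathbb E[(Y-f)(b-a)]+\mathbb E\Big[\Big(Y-\frac{y+y'}2\Big)(b'-b)\Big]\le\sqrt{\delta(f)}+\frac12\,\mathbb E\,\frac{(\sigma-d)^2}{\sigma}.\tag{4}
$$

*Proof.* Fix $\kappa>0$ and define
$$
z=t+(2b-1)(\kappa+\sigma),\qquad z'=t+(2b'-1)(\kappa+\sigma'),\qquad c=f+\kappa(b-a),
$$
$$
\rho=\frac{\kappa}{2\kappa+\sigma},\qquad w=\frac{\kappa\,\mathbf 1\{b\ne b'\}}{2\kappa+\sigma+\sigma'}.
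$$
Note that $w\le\rho\le1/2$. With a fresh seed $\xi$, let
$$
h_0=\begin{cases}z&\text{if }\xi\le\rho,\\[2pt] \dfrac{c-\rho z}{1-\rho}&\text{otherwise,}\end{cases}
\qquad\qquad
h=\begin{cases}z'&\text{if }\xi\le w,\\ h_0&\text{otherwise.}\end{cases}
$$

*Fairness of $h$.* The variable $h_0$ is a function of $(V,\xi)$, so it is fair. For bounded $\varphi$,
$$
\mathbb E_s[\varphi(h)-\varphi(h_0)]=\mathbb E_s\big[w\,(\varphi(z')-\varphi(z))\big].
$$
The integrand on the right is an antisymmetric function of $(L,L')$. By (3), $h$ is fair. It is also observable, so $R(h)\ge R(f)-\delta(f)$.

*Risk of $h_0$.* With respect to $\xi$, the variable $h_0$ has mean $c$ and variance $\frac{\rho}{1-\rho}(z-c)^2=\frac{\kappa}{\kappa+\sigma}(z-c)^2$. Hence
$$
R(h_0)=R(f)-2\kappa\,\mathbb E[(Y-f)(b-a)]+\kappa\,\mathbb E\Big[\kappa\,\mathbf 1\{a\ne b\}+\frac{(z-c)^2}{\kappa+\sigma}\Big].
$$
The last bracket is at most $\kappa+(\sigma-d)^2/\sigma$. If $a\ne b$, this holds because $|z-c|=|\sigma-d|$. If $a=b$, then $|z-c|=|\kappa+(\sigma-d)|$ and it follows from the Cauchy–Schwarz inequality.

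*Risk of $h$.* On $\{b\ne b'\}$ we have $w(z'-z)=\kappa(b'-b)$ and $z+z'=y+y'$. Therefore
$$
R(h)-R(h_0)=\mathbb E\big[w\big((Y-z')^2-(Y-z)^2\big)\big]=-2\kappa\,\mathbb E\Big[\Big(Y-\frac{y+y'}2\Big)(b'-b)\Big].
$$

Combining the three steps, the left side of (4) is at most
$$
\frac{\delta(f)}{2\kappa}+\frac\kappa2+\frac12\,\mathbb E\,\frac{(\sigma-d)^2}\sigma.
$$
Take the infimum over $\kappa>0$. ∎

The second lemma builds an exchange that nearly reproduces a given fair classifier. The exchange has to be symmetric in every group, although $S$ is not observed. Correcting one group disturbs the others, so we make all corrections at once through a fixed point.

**Lemma 2 (Observable symmetric exchange).** *Let $e>0$ and let $\hat S$ be observable with $\mathbb P_s(\hat S\ne s)\le e$ for all $s$. Let $I$ be a fair observable variable in a finite set $\mathcal I$, with $\mathbb P(I=i)\ge e$ for all $i\in\mathcal I$. Let $\beta:\mathcal I\to\{0,1\}$, and let $g$ be a fair classifier with $\mathbb Eg=\mathbb E\beta(I)$. There is an observable $J\in\mathcal I$ such that, for every $s$,*
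$$
(I,J)\text{ and }(J,I)\text{ have the same law under }\mathbb P_s,\qquad \mathbb P_s\big(g=1,\ \beta(J)=0\big)\le e.\tag{5}
$$

*Proof.* Let $\hat g$ be the observable variable obtained by substituting $\hat S$ for $S$ in $g$. A *strategy* $k_s$ assigns to each $(i,c)\in\mathcal I\times\{0,1\}$ a probability distribution on $\{i\}\cup\{j:\beta(j)\ne\beta(i)\}$. Given $k=(k_1,\dots,k_K)$, draw $J$ from $k_{\hat S}(\cdot\mid I,\hat g)$ with a fresh seed. Write $b=\beta(I)$ and $b'=\beta(J)$.

Let $\Phi_s(k)$ be the set of strategies $k_s'$ such that (5) holds for group $s$ when $k_s$ is replaced by $k'_s$. Condition (5) consists of finitely many linear equations and a linear inequality in the strategies. So $k\mapsto\prod_s\Phi_s(k)$ has convex values and a closed graph on a compact convex subset of a Euclidean space. If its values are nonempty, Kakutani's theorem gives a fixed point, which satisfies (5) for all $s$.

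It remains to show that $\Phi_s(k)\ne\emptyset$. All masses below are taken under $\mathbb P_s$. On $O=\{\hat S\ne s\}$, the variable $J$ is drawn by the other strategies. On $O^c$ we have $\hat g=g$. Choosing $k_s'$ thus amounts to dividing each mass $\mathbb P_s(O^c,I=i,g=c)$ among its allowed destinations. We do so in two steps.

*Step 1: reverse the moves made on $O$.* Put $o_{ij}=\mathbb P_s(O,I=i,J=j)$ if $\beta(i)\ne\beta(j)$, and $o_{ij}=0$ otherwise. Since $\mathbb P_s(I=j)\ge e$,
$$
\sum_i o_{ij}\le\mathbb P_s(O,I\ne j)\le e-\mathbb P_s(O,I=j)\le\mathbb P_s(O^c,I=j).
$$
We can therefore send mass $o_{ij}$ from $O^c\cap\{I=j\}$ to $i$, for all $i,j$ simultaneously.

*Step 2: follow $g$ on the rest of $O^c$.* Consider the unused mass with $(b,g)=(0,1)$ and the unused mass with $(b,g)=(1,0)$. Couple all of the smaller one with an equal amount of the larger one, and let coupled units swap their values of $I$. All other unused mass keeps $J=I$.

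The law of $(I,J)$ is now symmetric under $\mathbb P_s$. For at least one $c\in\{0,1\}$, none of the mass treated in Step 2 has $(g,b')=(1-c,c)$. The mass given $b'=c$ in Step 1 equals $\mathbb P_s(O,b=c,b'=1-c)$. For this $c$,
$$
\mathbb P_s(g=1-c,\,b'=c)\le\mathbb P_s(O,b'=c)+\mathbb P_s(O,b=c,b'=1-c)\le\mathbb P_s(O)\le e.
$$
Finally, $\mathbb E_sb'=\mathbb E_sb=\mathbb E_sg$, so $\mathbb P_s(g=1,b'=0)=\mathbb P_s(g=0,b'=1)$. Both are therefore at most $e$. ∎

*Proof of Theorem 1.* Let $b=b_r$. Choose $t\in[0,1]$ with $f\le t$ on $\{b=0\}$ and $f\ge t$ on $\{b=1\}$, and put $d=|f-t|$. Fix $e>\varepsilon$. We show that for every $\{0,1\}$-valued function $a$ of $V$,
$$
\mathbb E[(Y-f)(b-a)]+\mathbb E[Y(g-b)]\le\tfrac32e+\sqrt{\delta(f)}.\tag{6}
$$
This suffices. Letting $e\downarrow\varepsilon$ with $a=b$ gives (2). For $a=\mathbf 1\{f\ge\theta\}$ we have $(f-\theta)(b-a)\le0$. Since $\mathbb Eg=\mathbb Eb$, the left side of (6) is then at least $\mathcal E_\theta(a,g)$, which gives (1).

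**Case 1: $\min(r,1-r)<e$.** Lemma 1 with $\sigma=d$ and $L'=L$ bounds the first term of (6) by $\sqrt{\delta(f)}$. The second is at most $\mathbb P(g=1,b=0)\le\min(r,1-r)<e$.

**Case 2: $\min(r,1-r)\ge e$.** Divide each of $(0,1-r]$ and $(1-r,1)$ into intervals with lengths $m_i\in[e,2e)$. Let $I$ be the index of the interval containing $V$. Then $b=\beta(I)$ for some $\beta$. Take $J$ from Lemma 2 and set
$$
\sigma_i=\mathbb E[d^2\mid I=i]^{1/2},\qquad L=(\beta(I),\sigma_I),\qquad L'=(b',\sigma')=(\beta(J),\sigma_J).
$$
By symmetry, every antisymmetric function of $(L,L')$ has mean zero in every group. So (3) holds and $\mathbb E[(y+y')(b'-b)]=0$. Lemma 1 gives
$$
\mathbb E[(Y-f)(b-a)]+\mathbb E[Y(b'-b)]\le\sqrt{\delta(f)}+\sum_i m_i\big(\sigma_i-\mathbb E[d\mid I=i]\big).\tag{7}
$$

Let $h_i$ be the oscillation of $Q$ on the $i$th interval, so that $\sum_ih_i\le1$. On $\{I=i\}$, the variable $d$ lies in some interval $[l_i,l_i+h_i]$ with $l_i\ge0$. Put $x_i=\mathbb E[d-l_i\mid I=i]$. By Minkowski's inequality,
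$$
\sigma_i\le l_i+\sqrt{h_ix_i}\le l_i+x_i+\frac{h_i}4=\mathbb E[d\mid I=i]+\frac{h_i}4.
$$
The sum in (7) is thus at most $e/2$. Adding $\mathbb E[Y(g-b')]\le\mathbb P(g=1,b'=0)\le e$ proves (6). ∎

## 4 Non-decomposable performance measures

Put $T_g=\mathbb P(g=1,Y=1)$ and $r_g=\mathbb P(g=1)$. Any function of the confusion matrix can be written as $\mathrm U(g)=\Psi(T_g,r_g)$, where $\Psi$ may depend on $\pi$. The linear-fractional measures are
$$
\mathrm U(g)=\frac{N_g}{D_g},\qquad N_g=\mathsf n_0+\mathsf n_1T_g+\mathsf n_2r_g,\qquad D_g=\mathsf d_0+\mathsf d_1T_g+\mathsf d_2r_g.
$$
For these we set
$$
A=\mathsf d_2\mathsf n_1-\mathsf n_2\mathsf d_1,\qquad B=\mathsf d_0\mathsf n_1-\mathsf n_0\mathsf d_1,\qquad C=\mathsf n_0\mathsf d_2-\mathsf d_0\mathsf n_2.
$$

**Theorem 2 (Thresholding for non-decomposable measures).** *Let $f$ be a fair score, let $g$ be a fair classifier, and put $\Delta=\frac32\varepsilon+\sqrt{\delta(f)}$.*

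*(i) Let $r=r_g$. If $\Psi(\cdot,r)$ is nondecreasing and $\ell$-Lipschitz, then $\mathrm U(g)-\mathrm U(b_r)\le\ell\Delta$. If $\Delta=0$, monotonicity alone gives $\mathrm U(g)\le\mathrm U(b_r)$.*

*(ii) Let $\mathrm U$ be linear-fractional with $A,B\ge0$. Let $\theta\in[0,1]$ solve*
$$
A\,\mathbb E(f-\theta)_+=B\theta-C,\tag{8}
$$
*and let $a=\mathbf 1\{f\ge\theta\}$. If $D_a,D_g>0$, then*
$$
\mathrm U(g)-\mathrm U(a)\le\frac{(B+Ar_a)\,\Delta+A\sqrt{\delta(f)}}{D_a\,D_g}.\tag{9}
$$

For $f=f^*$, equation (8) is the threshold equation of GSC. When $A=0$ it gives their explicit threshold $C/B$. Each of their conditions (C1) and (C2) implies $A,B\ge0$ and $-A\pi\le C\le B$. Since adding a constant cannot improve $f^*$, we have $\mathbb Ef^*=\pi$, and (8) has a root by the intermediate value theorem.

Under awareness and for $f=f^*$, the right side of (9) vanishes. This is their theorem without the continuity assumption. The case $\Delta=0$ can also be derived from Strack and Yang (2024). What is new is the extension to $\varepsilon>0$.

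*Proof.* Part (i) follows from (2), since $g$ and $b_r$ have the same acceptance rate.

For (ii), the variable $f+\kappa a$ is fair and observable for every real $\kappa$. Hence $2\kappa\,\mathbb E[(Y-f)a]\le\delta(f)+\kappa^2$, which gives $|\mathbb E[(Y-f)a]|\le\sqrt{\delta(f)}$. Expanding the definitions,
$$
N_gD_a-N_aD_g=(B+Ar_a)(T_g-T_a)-(C+AT_a)(r_g-r_a).
$$
We have $T_a=\mathbb E(f-\theta)_++\theta r_a+\mathbb E[(Y-f)a]$. So (8) gives
$$
C+AT_a=\theta(B+Ar_a)+A\,\mathbb E[(Y-f)a].
$$
Consequently,
$$
D_aD_g\big(\mathrm U(g)-\mathrm U(a)\big)=(B+Ar_a)\,\mathcal E_\theta(a,g)-A\,\mathbb E[(Y-f)a]\,(r_g-r_a).
$$
Now apply (1) and $|r_g-r_a|\le1$. ∎

**Examples.** Assume $0<\pi<1$.

*Accuracy.* Here $(A,B,C)=(0,2,1)$. The misclassification probability of $\mathbf 1\{f\ge1/2\}$ exceeds that of any fair classifier by at most $3\varepsilon+2\sqrt{\delta(f)}$.

*$\mathrm F_1$-score.* Here $(A,B,C)=(2,2\pi,0)$. If $\pi\theta=\mathbb E(f^*-\theta)_+$, then every fair $g$ satisfies
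$$
\mathrm F_1(g)-\mathrm F_1\big(\mathbf 1\{f^*\ge\theta\}\big)\le\frac{3\varepsilon}{\pi+r_g}.
$$

*Matthews correlation.* The measure $(T-\pi r)/\sqrt{\pi(1-\pi)r(1-r)}$ is not linear-fractional. For $0<r<1$, part (i) applies with $\ell=(\pi(1-\pi)r(1-r))^{-1/2}$.

*Area under the ROC curve.* With ties counted as one half,
$$
\int_0^1T_{b_r}\,dr=\mathbb E[YV]=\frac{\pi^2}2+\pi(1-\pi)\,\mathrm{AUC}(f).
$$
Apply (2) to the thresholds of another fair score $h$ and integrate over $r$. This gives $\mathrm{AUC}(h)-\mathrm{AUC}(f)\le\Delta/(\pi(1-\pi))$.

## 5 The unawareness case with two groups

Let $K=2$ and let $\mu_s$ be the law of $W$ under $\mathbb P_s$. Define
$$
\lambda=\mu_1\wedge\mu_2,\qquad\nu_s=\mu_s-\lambda,\qquad\omega=\lambda(\mathcal W)=1-\mathrm{TV}(\mu_1,\mu_2).
$$
The overlap $\omega$ is the smallest sum of the two group errors of a guess $\hat S$. Hence $\varepsilon\le\omega\le2\varepsilon$.

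We extend these measures to $W$ and the seeds by taking products. Since $\mu_1-\mu_2=\nu_1-\nu_2$, an observable variable is fair exactly when it has the same law under $\nu_1$ and $\nu_2$. This reformulation goes back to Chzhen and Schreuder (2020) and underlies the two-group reduction of GSC.

**Theorem 3 (Sharp bound for two groups).** *Let $K=2$, let $f$ be a fair score and let $g$ be an observable fair classifier. For every $\theta\in[0,1]$,*
$$
\mathcal E_\theta\big(\mathbf 1\{f\ge\theta\},g\big)\le\frac{\max(\theta,1-\theta)}2\,\omega+\sqrt{\delta(f)}.\tag{10}
$$

In particular, $\mathbf 1\{f^*\ge1/2\}$ is within $\omega/2$ of the best unaware fair accuracy. For observable $g$, the right side of (10) may replace $\Delta$ in (9), by the same proof.

*Proof.* Let $a=\mathbf 1\{f\ge\theta\}$. The rank $V$ has no atoms under $\nu_1\le\mu_1$. So we can choose $r$ such that $b=b_r$ satisfies $\nu_1(b=1)=\nu_1(g=1)$. Both classifiers are fair and observable, so the same equality holds under $\nu_2$. Thus
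$$
\nu_s(b=0,g=1)=\nu_s(b=1,g=0),\qquad s=1,2.\tag{11}
$$
Choose $t\in[0,1]$ with $f\le t$ on $\{b=0\}$ and $f\ge t$ on $\{b=1\}$. Take $\sigma=d=|f-t|$ and $L=(b,\sigma)$, so that $y=f$ in Lemma 1.

Partition $\mathcal W$ into sets $\mathcal W_1,\mathcal W_2$ carrying $\nu_1,\nu_2$. On $\{g=b\}$, put $L'=L$. On $\{W\in\mathcal W_s,\,b=c,\,g=1-c\}$, draw $L'$ with a fresh seed from the law of $L$ under $\nu_s$ conditioned on $\{b=1-c,\,g=c\}$. If the conditioning event is $\nu_s$-null, put $L'=(g,0)$ instead.

Then $b'=g$ and $y'\in[0,1]$. By (11), the law of $(L,L')$ is symmetric under each $\nu_s$. Since $\mu_1-\mu_2=\nu_1-\nu_2$, condition (3) holds. Lemma 1 yields
$$
\mathcal E_\theta(a,g)\le\sqrt{\delta(f)}+\mathbb EH,\qquad H=(f-\theta)(b-a)+\Big(\frac{y+y'}2-\theta\Big)(b'-b).
$$
The first term of $H$ is nonpositive and the second is antisymmetric in $(L,L')$. Hence $\int H\,d\nu_s\le0$ for $s=1,2$. Also,
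$$
2H=(f-\theta)(b-a)+(f-\theta)(g-a)+(y'-\theta)(g-b)\le\max(\theta,1-\theta),
$$
because the first two terms are nonpositive. The variable $H$ is observable and the law of $W$ is $\lambda+p_1\nu_1+p_2\nu_2$. Therefore $\mathbb EH\le\omega\max(\theta,1-\theta)/2$. ∎

**Lower bounds.** The following result is proved in Appendix A.

**Proposition 4.** *Let $K=2$.*

*(a) Let $\theta\in(0,1)$ and $c<\max(\theta,1-\theta)/2$. For all small $\omega>0$ there is a distribution with overlap $\omega$ for which $f^*$ is unique and $\mathcal E_\theta(\mathbf 1\{f^*\ge\theta\},g)\ge c\,\omega$ for some observable fair $g$.*

*(b) For every $p_1\in(0,1)$ and $\omega\in(0,1/2)$ there are a distribution with these parameters and two costs with the following property. Take any fair score and, for each cost, any classifier computed from the score and fresh seeds. Then one of the two classifiers has regret at least $p_1(1-2\omega)\omega/4$ against an observable fair classifier.*

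*(c) In (1), neither the coefficient of $\varepsilon$ nor that of $\sqrt{\delta(f)}$ can be replaced by a number smaller than $1$.*

By (a), the constant in (10) is sharp at every threshold in $(0,1)$. By (b), no other way of constructing a single fair score improves the worst-case order $\varepsilon$. Letting $p_2\to0$ in (b) also shows that the worst-group error cannot be replaced by the overall error $\inf_{\hat S}\mathbb P(\hat S\ne S)$, which is at most $p_2$.

## 6 From population scores to estimated scores

Estimators for the unaware problem typically return a grid-valued score that is only approximately fair (Agarwal et al., 2019; Chzhen et al., 2024). The next result applies to such a score, conditionally on the training sample.

**Corollary 5.** *Assume $\varepsilon<1/2$. Let $f$ be any score, and let $\psi_s$ be the density of its law under $\mathbb P_s$ with respect to its law under $\mathbb P$. Put $\Gamma=\mathbb E\max_s|\psi_s(f)-1|/(1-2\varepsilon)$. For every fair classifier $g$ and every $\theta\in[0,1]$,*
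$$
\mathcal E_\theta\big(\mathbf 1\{f\ge\theta\},g\big)\le\tfrac32\varepsilon+\Gamma+\sqrt{R(f)-R^*+\Gamma}.
$$

*Proof.* If $\Gamma=0$, this is Theorem 1. Otherwise fix $e\in(\varepsilon,1/2)$ and a guess $\hat S$ with group errors at most $e$. The stochastic matrix $M_{ss'}=\mathbb P_s(\hat S=s')$ satisfies $\|M-\mathrm{Id}\|_\infty\le2e$, so $\|M^{-1}\|_\infty\le1/(1-2e)$. Define
$$
\chi=M^{-1}(\psi-\mathbf 1),\qquad\bar\chi=\frac{\max_s|\psi_s-1|}{1-2e},\qquad\Gamma_e=\mathbb E\bar\chi(f).
$$
Then $|\chi_s|\le\bar\chi$ and $\mathbb E\chi_s(f)=0$. So $(\bar\chi-\chi_s)/\Gamma_e$ is a probability density with respect to the law of $f$.

With probability $\Gamma_e/(1+\Gamma_e)$, replace $f$ by a draw from the density with index $\hat S$. Under $\mathbb P_s$, the new score has density
$$
\frac{\psi_s+\bar\chi-(M\chi)_s}{1+\Gamma_e}=\frac{1+\bar\chi}{1+\Gamma_e},
$$
so it is fair. The replacement changes the squared risk and the regret by at most $\Gamma_e$ each. Apply (1) and let $e\downarrow\varepsilon$. ∎

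## 7 Conclusion

Fair regression followed by thresholding stays nearly optimal when the sensitive attribute is hidden but can be guessed. Its worst-case loss is linear in the guessing error, uniformly in the number of groups, and no fair score does better in order. For two groups and unaware competitors the constant is exact. The best coefficient of $\varepsilon$ in Theorem 1 lies between $1$ and $3/2$, and we have not determined it.

## Appendix A. Proof of Proposition 4

For (a) and (b), let $0<\omega<1/2$ and consider the following distribution, in which $\eta(W)=\mathbb P(Y=1\mid W,S)$.

| | $w_1$ | $w_2$ | $w_3$ | $w_4$ |
|---|---|---|---|---|
| $\mu_1$ | $1/2$ | $1/2-\omega$ | $\omega$ | $0$ |
| $\mu_2$ | $0$ | $0$ | $1/2$ | $1/2$ |
| $\nu_1$ | $1/2$ | $1/2-\omega$ | $0$ | $0$ |
| $\nu_2$ | $0$ | $0$ | $1/2-\omega$ | $1/2$ |
| $\eta$ | $1$ | $\alpha$ | $\gamma$ | $\gamma$ |

The overlap is $\omega$. The law of $W$ is $p_1\nu_1+q\nu_2$, where
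$$
q(w_4)=p_2<q(w_3)=\frac{p_1\omega+p_2/2}{1/2-\omega}.
$$
Put $\tau=q(w_3)/(p_1+q(w_3))=2p_1\omega+p_2$.

Let $g_0$ accept exactly $w_1$ and $w_4$. Let $g_1$ accept $w_1$ and $w_3$, reject $w_2$, and accept $w_4$ with probability $2\omega$. Both are observable and fair, with rates $1/2$ and $1/2+\omega$. They differ only at $w_3$ and $w_4$, so
$$
\mathcal E_\theta(g_0,g_1)=(\gamma-\theta)\,\omega.\tag{12}
$$

We describe fair scores by couplings, following the transport viewpoint of Divol and Gaucher (2024). A fair score $h$ has the same law under $\nu_1$ and $\nu_2$. Gluing the two laws of $(W,h)$ along $h$ gives a measure $\Pi$ on triples $(x,x',u)$. Its $(x,x')$-marginal couples $\nu_1$ and $\nu_2$, and for bounded $\varphi$,
$$
\mathbb E\varphi(W,h)=\int\big[p_1\varphi(x,u)+q(x')\varphi(x',u)\big]\,d\Pi.\tag{13}
$$
Let $m(x,x')=(p_1\eta(x)+q(x')\gamma)/(p_1+q(x'))$.

**(a)** Take $\alpha<\gamma<(1+\alpha)/2$. By (13),
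$$
R(h)-R(\eta)=\mathbb E(h-\eta)^2\ge\int\frac{p_1q(x')}{p_1+q(x')}\,(\eta(x)-\gamma)^2\,d\Pi,
$$
with equality exactly when $u=m(x,x')$ almost everywhere. The first factor is strictly larger at $w_3$ than at $w_4$. The second is strictly larger at $w_1$ than at $w_2$. The unique minimizing coupling therefore pairs $w_1$ with $w_4$ and $w_2$ with $w_3$. Hence $f^*$ is unique, and
$$
f^*=p_1+p_2\gamma\ \text{ on }\{w_1,w_4\},\qquad f^*=\alpha+\tau(\gamma-\alpha)\ \text{ on }\{w_2,w_3\}.
$$

Choose $\alpha<\theta$ close to $\theta$, and $\gamma$ close to $(1+\alpha)/2$. For small $p_2$ and $\omega$, the number $\theta$ lies strictly between the two values of $f^*$, so $\mathbf 1\{f^*\ge\theta\}=g_0$. In (12), $\gamma-\theta$ is then as close to $(1-\theta)/2$ as we wish. Applying the construction to $1-\theta$ and replacing $Y$ by $1-Y$ gives the constant $\theta/2$.

**(b)** Take $\alpha=0$, $\gamma=1/2$, and the costs $\theta=\tau/2<1/2$ and $1-\theta$. Then $m(w_2,x')\le\theta$ and $m(w_1,x')\ge1-\theta$ for both values of $x'$. By (13), any classifier $a$ computed from $h$ and fresh seeds satisfies, for $c\in\{\theta,1-\theta\}$,
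$$
\mathbb E[(Y-c)a]\le\int_{\{x=w_1\}}\big[p_1(1-c)+q(x')(1/2-c)\big]\,d\Pi.
$$
When the two inequalities are added, the terms in $q$ cancel. So for any two such classifiers $a,\bar a$,
$$
\mathbb E[(Y-\theta)a]+\mathbb E[(Y-1+\theta)\bar a]\le\frac{p_1}2=\mathbb E[(Y-\theta)g_0]+\mathbb E[(Y-1+\theta)g_0].
$$
Together with (12), this gives
$$
\mathcal E_\theta(a,g_1)+\mathcal E_{1-\theta}(\bar a,g_0)\ge\Big(\frac12-\theta\Big)\omega=\frac{p_1(1-2\omega)\,\omega}2.
$$
One of the two terms is at least half of the right side.

**(c)** On two points, let $\mu_1=(1-\omega,\omega)$, $\mu_2=(0,1)$ and $Y=\mathbf 1\{S=1,W=w_2\}$. Then $0<\varepsilon\le\omega$. A fair score has the same conditional law at both points. It is therefore independent of $Y$, and $f^*=p_1\omega$.

Let $g$ equal $Y$ in group 1 and an independent Bernoulli$(\omega)$ variable in group 2. It is fair. At $\theta=\omega$, the thresholded $f^*$ rejects everyone, and its regret against $g$ is $(p_1-\omega)\omega$. Letting $p_1\to1$ and $\omega\to0$ proves the claim about $\varepsilon$.

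Finally, let $W=S$, so that $\varepsilon=0$, and let $Y$ be an independent Bernoulli$(1/4)$ variable. For $f=\theta=1/2$ and $g=0$, the regret equals $1/4=\sqrt{\delta(f)}$. ∎
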